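# Resource-Aware Cost Sharing Beyond Symmetric Games: Concave Costs on Metric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost-sharing protocols for network games in which every player has her own source and sink and every edge has its own concave cost function. The protocols are resource-aware: an edge knows the network and sees its own users and their terminals, but it does not know who else is in the system. Edges may overcharge.

Our main result concerns undirected *metric networks*, that is, complete graphs whose costs satisfy the triangle inequality at every load. Given such a network with $m$ vertices and an upper bound $\bar n$ on the number of players, we construct a deterministic protocol that always has a pure Nash equilibrium. Its price of anarchy (PoA) is $O(\log^{14}(m\bar n))$, overcharges included. The result also applies to any undirected graph that is operated as an overlay of point-to-point tunnels. In contrast, there is a *directed* metric network with $O(n^2)$ vertices, constant costs and a single sink on which every resource-aware protocol has PoA at least $n/2$ with at most $n$ players.

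## 1 Introduction

In a network cost-sharing game [1], each player picks a path between her two terminals, and the users of each edge pay for it. Chen, Roughgarden and Valiant [6] proposed to choose the payment rule so that the equilibria are efficient. How well this can be done depends on what the rule may know. A *resource-aware* protocol [7, 9] knows the network, but each edge observes only the players who use it.

Christodoulou, Gkatzelis, Latifian and Sgouritsa [8] showed that this information is very useful when costs are concave and the game is *symmetric*, meaning that all players share one source and one sink. With overcharging, they obtain a PoA of $2+\varepsilon$ on directed acyclic graphs. Their protocol drives all players onto one path, whose edges then see the entire demand. When the sources differ, they prove a lower bound of $\sqrt n$ for $n$ players, using a directed network. This leaves a basic question: *can local charges exploit general economies of scale when the players want different things?*

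Removing the directions does not make the problem easy. Take $n$ sources joined to each other by edges of constant cost $1/n$, and join each source to a sink by an edge that costs $\min\{\ell,2\}$ at load $\ell$. Put one player at each source. Under equal sharing, and under marginal-cost charging in any order, it is an equilibrium for everyone to use her direct edge. This costs $n$, while the optimum is below $3$. In general, the players cannot all be sent through one edge to be counted. The protocol must find out which groups are large enough to justify which links, although no edge sees the whole demand.

**Overcharging.** We require the shares on an edge to be nonnegative and to cover its cost. As in [14], the excess may depend on who the users are, and not only on their number. All payments count towards the cost of an equilibrium, and the optimum is measured with the original costs.

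### 1.1 Our Results

For **undirected metric networks** with arbitrary concave costs and arbitrary source–sink pairs, we design the *Ladder protocol* (Section 4). It needs an upper bound $\bar n$ on the number of players, such as the size of the universe of potential users. It is stable, and its PoA on $m$ vertices is $O(\log^{14}(m\bar n))$. To our knowledge, no subpolynomial bound was known for this class, even with a common sink. We have not optimized the exponent. With arbitrarily small tie-breaking charges, the bound also holds for coarse correlated equilibria.

Every connected undirected graph with concave costs induces a metric network, whose edges are tunnels along cheapest paths. The guarantee therefore holds on any such graph if the operator can offer these tunnels as the resources to be shared. We do not settle the game played directly on the edges of a sparse undirected graph.

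For **directed metric networks**, we prove a lower bound of $n/2$ for every resource-aware protocol, even with overcharging, constant costs and one sink (Section 5). The instance has $O(n^2)$ vertices and potential players. In terms of the number of active players, this improves the $\sqrt n$ bound of [8]. On metric networks of polynomial size, the best PoA is thus at most polylogarithmic without directions and at least linear with them.

The protocol gives each player a few ladders of links. A higher rung is cheaper per user, but needs more users to pay off. Each rung counts its users and closes to a player once it has seen enough similar players to justify the next rungs.

The main obstacle is that an unused edge cannot tell whether its first user was pushed there by a crowd. She may instead be avoiding the setup cost of a link that she ought to share. We use first-use tolls that make every premature move unprofitable, and we arrange the links so that no path can bypass the counting.

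## 2 Related Work

The closest paper is [8], discussed above. It extends the parallel-link results of Christodoulou, Gkatzelis and Sgouritsa [7]. Later work gives resource-aware protocols priors [14] or predictions [13] about the demand, neither of which we use.

For *constant* costs on undirected graphs, Chen et al. [6] obtain polylogarithmic bounds without knowledge of the network. Christodoulou and Sgouritsa [9] study how much this knowledge helps in the single-sink case. For concave costs, budget-balanced protocols that ignore the network have linear PoA already on parallel links [10].

The underlying optimization problem is non-uniform buy-at-bulk network design. It has polylogarithmic approximation algorithms [5], recently improved to a logarithmic ratio [12], and polylogarithmic online algorithms [3, 18]. These algorithms choose the paths centrally. Those of [4, 18] also select random players to act for large groups. That is not available here, because the adversary picks the players after seeing the protocol.

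We borrow several ideas:

- Using one metric for each load goes back to [4, 18].
- Gupta, Hajiaghayi and Räcke [15] assign each pair to a hierarchy in which both terminals are padded. Their fixed routes handle the *uniform* case, where all cost functions are multiples of one function.
- Upgrading once enough nearby demand has appeared is standard in online network design; see, e.g., [16].
- Our base charges are Moulin's incremental shares [19].
- The lower bound in Section 5 is in the spirit of the one for universal set cover [17].

## 3 Preliminaries

A *metric network* is a complete undirected graph on a set $V$ of $m\ge2$ vertices. Each edge $e$ has a non-decreasing concave cost function $c_e$ on the nonnegative integers, with $c_e(0)=0<c_e(1)$. For all distinct $u,v,x$ and every load $\ell$,
$$c_{uv}(\ell)\le c_{ux}(\ell)+c_{xv}(\ell).$$

Each player $p$ of a universe $\mathcal N$ has two distinct terminals $s_p$ and $t_p$. An adversary activates a nonempty set of $n\le\bar n$ players, each of whom chooses a simple path between her terminals. A profile $\mathbf S$ with loads $\ell_e(\mathbf S)$ costs $C(\mathbf S)=\sum_e c_e(\ell_e(\mathbf S))$. The minimum cost of a profile is $\mathrm{OPT}$.

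**Protocols.** A resource-aware protocol assigns a nonnegative share to each user of each edge $e$, and these shares add up to at least $c_e(\ell_e(\mathbf S))$. They may depend on the network, on $\bar n$, and on the set of users of $e$ with their terminals. They depend on nothing else. In particular, an edge does not see the rest of its users' paths. We write $\hat C(\mathbf S)$ for the sum of all shares.

**Equilibria and Price of Anarchy.** A profile is a pure Nash equilibrium (PNE) if no player can lower her total share by changing her path. A protocol is *stable* if every active set has a PNE. Its PoA is the supremum of $\hat C(\mathbf S)/\mathrm{OPT}$ over all active sets and all their PNE.

**Global Ordering.** We fix an arbitrary order on $\mathcal N$. The word "earlier" refers to this order.

**Load Metrics.** For $i\ge0$, let $w_i(u,v)=c_{uv}(2^i)$ and $w_i(v,v)=0$. Each $w_i$ is a metric. By concavity, $c_e$ is subadditive, its marginal costs are at most $w_0(e)$, and $w_i\le w_{i+1}\le 2w_i$. Concavity and monotonicity also give
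$$c_e(\ell)\ge \frac{\ell}{2^i}\,w_i(e)\quad\text{for }\ell\le 2^i,\tag{1}$$
$$c_e(\ell)\le\Big(1+\frac{\ell}{2^i}\Big)w_i(e)\quad\text{for all }\ell.\tag{2}$$

**Padded Decompositions.** We use the following standard result [2, 11]. There is a $\beta=O(\log m)$, with $\beta\ge1$, such that for every $m$-point metric and every $\Delta>0$ there is a random partition with two properties. Every part has diameter at most $\Delta$. For every point $v$ and every $r>0$, the closed ball of radius $r$ around $v$ is split with probability at most $\beta r/\Delta$.

## 4 Undirected Metric Networks with Concave Cost Functions

Throughout this section, let $L=\max\{2,\lceil\log_2(m\bar n)\rceil\}$, so that $n\le2^{L-1}$ and $m\le 2^L$. Set
$$\Gamma=8L,\qquad T=40L^2,\qquad \sigma=20\beta L^2=O(L^3),\qquad \theta=16L\sigma\Gamma=O(L^5).$$
A *level* is an index $i\in\{0,\dots,L-1\}$ and stands for the load $2^i$. A *layer* is an integer $k$ and stands for the price $r_k=\Gamma^k$.

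### 4.1 Hierarchies of Clusters

A *block* is a set of layers of the form $\{(2L+1)z,\dots,(2L+1)(z+2)-1\}$ with $z\in\mathbb Z$. A block has at most $5L$ layers. Each layer lies in two blocks, and any $2L+1$ consecutive layers lie in a common block.

**Definition 1** (Hierarchy). A *hierarchy* on a block $I$ consists of a partition $P_{k,i}$ of $V$ for each layer $k\in I$ and each level $i$, such that:

- $P_{k,i}$ refines $P_{k',i'}$ whenever $k\le k'$ and $i\ge i'$;
- each part of $P_{k,i}$ has $w_i$-diameter at most $\sigma r_k$.

The parts are called *clusters*, and $P_{k,i}(v)$ is the one containing $v$. A vertex $v$ is *padded* if $P_{k,i}(v)$ contains the ball $B_{k,i}(v)=\{u:w_i(u,v)\le r_k\}$ for all $k\in I$ and all levels $i$.

A cluster carries its hierarchy, layer and level as labels. Clusters with different labels are distinct even if they have the same vertices.

**Lemma 2.** For each block there are $2L$ hierarchies such that any two vertices are both padded in at least one of them.

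*Proof.* For each $(k,i)$, draw a padded decomposition $Q_{k,i}$ of $w_i$ with $\Delta=\sigma r_k$. Let $P_{k,i}$ be the common refinement of all $Q_{k',i'}$ with $k'\ge k$ and $i'\le i$. This is a hierarchy.

For these indices, $B_{k,i}(v)\subseteq B_{k',i'}(v)$. Hence $v$ is padded unless some $Q_{k,i}$ splits $B_{k,i}(v)$, which has probability at most $5L^2\beta/\sigma=1/4$. Two given vertices are therefore both padded with probability at least $1/2$. They fail in all of $2L$ independent draws with probability at most $m^{-2}$, and there are fewer than $m^2$ pairs. ∎

We fix these hierarchies once and for all. A cluster is *large* if it has at least $T$ vertices, and *small* otherwise.

**Lemma 3.** In each hierarchy, one can reserve eight vertices of every large cluster so that no vertex is reserved twice.

*Proof.* A vertex lies in at most $5L^2$ clusters of the hierarchy. Any $q$ large clusters thus cover at least $qT/(5L^2)=8q$ vertices. Apply Hall's theorem to eight copies of each large cluster. ∎

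We pair the reserved vertices of each large cluster into four disjoint edges, called its *gates*.

### 4.2 The Ladder Protocol

We first define a subgraph $H_p$ for each player $p$. All choices are made by a fixed rule, so $H_p$ depends only on her terminals $s$ and $t$. For each level $j$, let
$$\kappa_j=\min\{k: w_j(s,t)\le r_k\},$$
and let $b=\kappa_0-L$. We have $\kappa_j\le\kappa_{j+1}\le\kappa_j+1$, so the layers $b-1,\dots,\kappa_{L-1}$ lie in one block. Assign to $p$ a hierarchy on that block in which $s$ and $t$ are padded.

**Rungs.** Each *rung* of $p$ has a layer, a level, and one or two *anchors*.

- For each level $j$ there is a *middle rung* $M_j$. It has layer $\kappa_j$, level $j$, and anchors $s$ and $t$.
- For each $v\in\{s,t\}$ and $b\le k<\kappa_{L-1}$ there is a *ladder* $(v,k)$ of *side rungs*, all with layer $k$ and anchor $v$. Their levels are consecutive and start at $\min\{j:\kappa_j>k\}$. The ladder stops at the first of these levels $i$ for which $P_{k,i}(v)$ is small, or at level $L-1$ if there is none.

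Consider a rung with layer $k$ and level $i$. Its *cluster* is $P_{k,i}(v)$, where $v$ is an anchor. For a middle rung, the two anchors give the same cluster, because $s$ is padded. The rung is large or small according to its cluster. Its *cells* are the finer clusters $P_{k-1,i}(v)$, one for each anchor $v$. Since $k\le\kappa_i$, every rung satisfies
$$w_i(s,t)>r_{k-1}.\tag{3}$$

Each rung of level $i\ge1$ has a *parent* of level $i-1$. The parent of a side rung that is not first in its ladder is the preceding rung of that ladder. The parent of any other rung is $M_{i-1}$. The following facts are immediate.

- The parent of a rung of layer $k$ has layer $k-1$ or $k$, and has all the anchors of its child.
- A small side rung has no children.
- Any other rung without children has level $L-1$.

**Rails.** Give each large rung of $p$ a gate of its cluster that avoids $s$ and $t$, using different gates for different rungs. Four gates suffice, because at most two rungs of $p$ have the same layer and level. By Lemma 3, the chosen gates are vertex-disjoint. Their endpoints are called *ports*, and a port has the level of its rung.

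We distribute the ports among *rails* $(v,k)$, where $v\in\{s,t\}$ and $b-1\le k<\kappa_{L-1}$.

- A large side rung of ladder $(v,k)$ puts one port on rail $(v,k-1)$ and the other on rail $(v,k)$.
- A large middle rung of layer $k$ puts one port on rail $(s,k-1)$ and the other on rail $(t,k-1)$.

A rail is the path through its ports in non-decreasing order of level. If $k=b-1$, or if ladder $(v,k)$ ends in a small rung, we extend a nonempty rail $(v,k)$ by an edge from its last port to $v$. A rail has at most $2L$ edges, and two rails can share no vertex other than $s$ or $t$.

On rail $(v,k)$, all ports of level at least $i$ lie in $P_{k+1,i}(v)$, and so does $v$. Taking $i=0$ gives
$$\text{the $w_0$-length of rail }(v,k)\text{ is at most } 2L\sigma r_{k+1}=\theta r_k/8.\tag{4}$$

The *edge of a rung* is defined as follows.

- For a large rung, it is its gate.
- For a small middle rung, it is the direct edge $st$.
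- For a small side rung of ladder $(v,k)$, it is the edge that joins rail $(v,k)$ to $v$. If that rail is empty, the rung has no edge.

Only $st$ can be the edge of several rungs of $p$. The graph $H_p$ is the union of the rails and the edges of the rungs.

Informally, a player crosses one side rung per layer on each side, and the two sides meet at a middle rung. Rails let her change level between layers. A small rung lets her skip all lower layers.

**Protocol Definition.** Each edge $e$ processes its users in the global order, and *registers* some of them with one of their rungs. When it reaches a user $p$, let $a_e(X)$ be the number of earlier users that $e$ has registered with a rung that has a child with cell $X$.

Let $R$ be a rung of $p$ with edge $e$ and level $i$. It is *closed* if it has a child and $a_e(X)\ge2^{i+1}$ for every cell $X$ of every child. Otherwise it is *open*.

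If $p$ is the $\ell$-th user of $e$, she pays the *base charge* $c_e(\ell)-c_e(\ell-1)$. She also pays the following surcharge.

1. If $e$ lies in $H_p$ and is not the edge of any of her rungs, the surcharge is zero.
2. If $e$ is the edge of an open rung of $p$, she is registered with the open rung $R$ of lowest level that has this edge. Let $R$ have layer $k$ and level $i$. If some cell of $R$ is not a cell of any rung registered earlier at $e$, she pays the *toll* $(i+1)\theta r_k$. Otherwise the surcharge is zero.
3. In all other cases, she pays the *penalty* $(L+1)\theta r_{\kappa_{L-1}}$.

**Lemma 4.** The Ladder protocol is resource-aware and stable. A profile is a PNE exactly when each player uses a cheapest path given the paths of the earlier players.

*Proof.* The base charges on an edge add up to its cost. The edge computes all charges from the network, $\bar n$, and the order and terminals of its own users. A player's share does not depend on later players, which gives the characterization. Letting the players choose cheapest paths in order produces a PNE. ∎

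### 4.3 Structure of the Equilibria

Fix a player $p$ and the paths of the earlier players. The *price* of an edge is what $p$ would pay for using it, and the price of a walk is the sum over its edges. Prices are nonnegative, so every walk contains a path with the same endpoints and no larger price.

**Lemma 5.** For $v\in\{s,t\}$ and $b\le k\le\kappa_{L-1}$, every port of rail $(v,k-1)$ can be reached from $v$ at price at most $\theta r_k/4$.

*Proof.* We use induction on $k$, and may assume that the rail is nonempty. By (4), the base charges along it total at most $\theta r_{k-1}/8$.

If $v$ lies on the rail, which includes the case $k=b$, we follow the rail. A small side rung is always open, so the only possible surcharge is a toll of at most $L\theta r_{k-1}$.

Otherwise, ladder $(v,k-1)$ ends in a large rung of level $L-1$, which is open. By induction, we reach its port on rail $(v,k-2)$ at price at most $\theta r_{k-1}/4$. We cross its gate at price at most $(\sigma+L\theta)r_{k-1}$, and then follow rail $(v,k-1)$.

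In both cases the total is at most $(L+1)\theta r_{k-1}\le\theta r_k/4$. ∎

**Lemma 6.** If $M_j$ is open, then $p$ has an $s$–$t$ path of price less than $(j+2)\theta r_{\kappa_j}$.

*Proof.* Write $r=r_{\kappa_j}$. If $M_j$ is large, Lemma 5 connects $s$ and $t$ to its two ports at total price at most $\theta r/2$. The gate costs at most $\sigma r+(j+1)\theta r$.

If $M_j$ is small, use the edge $st$. Its base charge is at most $w_0(s,t)\le r$. It registers $p$ with a middle rung of level at most $j$, so the toll is at most $(j+1)\theta r$. ∎

For a cluster $X$, let $n(X)$ be the number of active players who have a rung with cell $X$. This number does not depend on the profile. A cluster $X$ of level $i$ is *crowded* if $n(X)\ge2^i$.

An edge cannot in general tell whether a cell is crowded. The next lemma shows that the players' own choices enforce this condition.

**Lemma 7.** In a PNE, no player pays a penalty, and whenever a player is registered with a rung, all cells of that rung are crowded.

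*Proof.* The rung $M_{L-1}$ is always open. By Lemma 6, every player has a path that is cheaper than her penalty, so no penalty is paid.

Suppose the second claim fails, and let $p$ be the earliest player for whom it does. She is registered at an edge $e$ with a rung $R$, of layer $k$ and level $i$, that has an uncrowded cell $X$. Since $p$ herself counts towards $n(X)$, we have $i\ge1$. No earlier player is registered with a rung that has cell $X$. Hence $p$ pays at least $(i+1)\theta r_k$ for $e$.

Let $R^-$ be the parent of $R$, and let $e^-$ be its edge. Every player counted by $a_{e^-}(X)$ has a rung with cell $X$. Thus $a_{e^-}(X)\le n(X)<2^i$, and $R^-$ is open.

**$R^-$ is a middle rung.** Then $R^-=M_{i-1}$ and $\kappa_{i-1}\le k$. Lemma 6 gives an entire $s$–$t$ path of price less than $(i+1)\theta r_k$, a contradiction.

**$R^-$ is a side rung.** Then $R^-$ is large and precedes $R$ in some ladder $(v,k)$. One endpoint $y$ of $e$ is a port of rail $(v,k)$. The other endpoint $x$ is either $v$ or a port of rail $(v,k-1)$.

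Walk from $x$ to $v$, and then to the port of $R^-$ on rail $(v,k-1)$. Cross the gate of $R^-$ and follow rail $(v,k)$ to $y$. This last portion runs between two ports, so it has no surcharges. By Lemma 5 and (4), the price of the walk is at most
$$\frac{\theta r_k}{2}+(\sigma+i\theta)r_k+\frac{\theta r_k}{8}<(i+1)\theta r_k.$$
Replacing $e$ by this walk gives $p$ a profitable deviation, again a contradiction. ∎

### 4.4 A Lower Bound on the Optimal Cost

For a cluster $X$ of layer $k$ and level $i$, define
$$r(X)=r_k,\qquad \phi(X)=r(X)\min\Big\{1,\frac{n(X)}{2^i}\Big\}.$$
Thus $\phi(X)=r(X)$ when $X$ is crowded. Let $\Phi$ be the sum of $\phi(X)$ over the clusters of all the hierarchies.

**Lemma 8.** $\Phi=O(L^3)\cdot\mathrm{OPT}$.

*Proof.* Fix an optimal profile, with loads $\ell_e^*$, and one partition $P_{k,i}$. For a cluster $X$ of this partition, choose $\min\{n(X),2^i\}$ of the players counted by $n(X)$. Each has a padded terminal $v\in X$. By (3), her two terminals are at $w_i$-distance more than $r_k$.

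Follow her optimal path from $v$ until its $w_i$-length first exceeds $r_k$. Every edge of this segment has an endpoint in $B_{k,i}(v)\subseteq X$. Let $\ell_{e,X}$ count the chosen segments that contain $e$, so that $\ell_{e,X}\le\min\{\ell^*_e,2^i\}$. By (1),
$$\phi(X)\le\sum_e\frac{\ell_{e,X}}{2^i}\,w_i(e)\le\sum_{e:\,e\cap X\ne\emptyset}c_e(\ell_e^*).$$
An edge meets at most two clusters of the partition, so the partition contributes at most $2\,\mathrm{OPT}$. It also contributes at most $2nr_k$, because each player has two terminals.

Every active player satisfies $w_i(s,t)\le2^Lw_0(s,t)\le2^L\,\mathrm{OPT}$. Hence layers with $r_k\ge2^L\,\mathrm{OPT}$ contribute nothing. At most $2L+1$ layers satisfy $2^{-L}\mathrm{OPT}<r_k<2^L\mathrm{OPT}$. Over all lower layers, the bounds $2nr_k$ add up to at most $4n2^{-L}\,\mathrm{OPT}\le2\,\mathrm{OPT}$.

Each layer has $4L^2$ partitions, so $\Phi\le4L^2(4L+4)\,\mathrm{OPT}$. ∎

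### 4.5 The Price of Anarchy

We charge all payments to cells. The first step is to show that each cell is responsible for few edges, however many players share it.

**Lemma 9.** For each cell $X$ there is a set $E(X)$ of $O(L^4)$ edges with the following property. Let $R$ be a rung of any player, with layer $k$, level $i$, an anchor $v$, and cell $X=P_{k-1,i}(v)$. Then $E(X)$ contains:

1. the edge of $R$ and the edge of its parent, when they exist;
2. if $R$ is large, every edge of her rails $(v,k-1)$ and $(v,k)$ that joins two ports of level at most $i$;
3. if $R$ is a small side rung, every edge of her rail $(v,k)$.

*Proof.* For $k'\ge k-1$ and $j\le i$, the cluster $P_{k',j}(v)$ contains $X$, and is therefore determined by $X$. Ignoring indices outside the hierarchy, put the following edges in $E(X)$.

- All edges between reserved vertices of the clusters $P_{k',j}(v)$ with $|k'-k|\le1$ and $j\le i$. There are at most $(24L)^2$ of these.
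- All edges inside each of $P_{k,i}(v)$, $P_{k,i-1}(v)$ and $P_{k-1,i-1}(v)$ that is small. There are at most $3T^2$ of these.
- If $P_{k,i}(v)$ is small, then for each of its vertices $u$, all edges among $u$ and the reserved vertices of the clusters of layers $k$ and $k+1$ that contain $u$. There are at most $T(16L+1)^2$ of these.

The first group covers item 2 and the gates in item 1. The second covers the edges of small middle rungs in item 1. The third covers item 3, which includes the edge of a small side rung. ∎

For the next three lemmas, fix a PNE $\mathbf S$.

**Lemma 10.** The tolls add up to $O(L^{11})\cdot\Phi$.

*Proof.* A toll at $e$ is triggered by the first registration at $e$ with some cell $X$, so each pair $(e,X)$ triggers at most one. The cell $X$ is crowded by Lemma 7, and $e\in E(X)$ by Lemma 9. The toll is at most $L\theta\Gamma r(X)=O(L^7)\,\phi(X)$. Now sum over the pairs. ∎

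Call a registration *counted* if its rung is not a small side rung. If the rung has layer $k$ and level $i$, the *rate* of the registration is $r_k/2^i$. Up to polylogarithmic factors, the rate will bound the cost per user of the rung and of the rail segments assigned to it. The closing rule keeps the total rate small.

**Lemma 11.** The rates of all counted registrations add up to $O(L^5)\cdot\Phi$.

*Proof.* Consider a counted registration at $e$ with a rung $R$ of layer $k$ and level $i$.

Suppose $R$ has a child. As $R$ was open, some cell $X$ of a child had $a_e(X)<2^{i+1}$. Charge the registration to $(e,X)$. Here $X$ has level $i+1$, $e\in E(X)$, and $r_k\le\Gamma r(X)$. Every registration charged in this way increases $a_e(X)$, so there are at most $\min\{n(X),2^{i+1}\}$ of them. Their rates total at most $2\Gamma\phi(X)$.

If $R$ has no child, then $i=L-1$. Charge the registration to $(e,X)$, where $X$ is a cell of $R$. Again $e\in E(X)$. There are at most $n(X)\le2^{L-1}$ such registrations, and their rates total at most $\Gamma\phi(X)$.

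The sum of all the rates is thus at most $3\Gamma\sum_X|E(X)|\,\phi(X)$. ∎

**Lemma 12.** $C(\mathbf S)\le O(L^{10})\cdot\Phi+\theta\cdot\mathrm{OPT}$.

*Proof.* A *use* is a pair $(p,e)$ with $e$ on the path of $p$. By Lemma 7, $e\in H_p$. By subadditivity, we may split the uses of each edge into groups and pay for each group separately.

First consider the uses of a player's two bottom rails $(v,b-1)$. By (4), these cost at most $\theta r_{b-1}$. Moreover,
$$r_{b-1}=r_{\kappa_0-1}/\Gamma^L<w_0(s,t)/2^L\le\mathrm{OPT}/2^L.$$
Over all players, they cost at most $\theta\cdot\mathrm{OPT}$.

To every other use $(p,e)$ we assign a counted registration of $p$ and a crowded cell $X$. If $k$ and $i$ are the layer and level of the registered rung, they will satisfy
$$e\in E(X),\qquad w_i(e)\le\sigma\Gamma r_k,\qquad w_i(e)\le\sigma\Gamma^2r(X).\tag{5}$$

**$e$ is a gate of $p$ or the edge $st$.** Take the registration of $p$ at $e$ and any cell of its rung. Both endpoints of $e$ lie in the cluster of the rung, so $w_i(e)\le\sigma r_k=\sigma\Gamma r(X)$. Lemmas 7 and 9 give the rest.

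**$e$ lies on a rail $(v,h)$ with $h\ge b$.** Let $Q$ be the maximal subpath of $p$'s path that contains $e$ and consists of rail edges. Different rails meet only at terminals, so $Q$ lies within rail $(v,h)$. The only non-rail edge of $H_p$ at a port is its gate. Each end of $Q$ is therefore either $v$ or a port whose gate $p$ uses.

The end of $Q$ that comes first in the order of the rail is a port. Take the registration at its gate, and let $k\in\{h,h+1\}$ and $i$ be its layer and level. Because the rail is sorted by level, all vertices of $Q$ lie in $P_{h+1,i}(v)$. Hence $w_i(e)\le\sigma r_{h+1}$.

If the other end of $Q$ is a port, let $R'$ be its rung. If it is $v$, let $R'$ be the small rung of ladder $(v,h)$. In either case $p$ is registered with $R'$. Let $X$ be the cell of $R'$ for the anchor $v$. It is crowded by Lemma 7, and $e\in E(X)$ by item 2 or item 3 of Lemma 9. Finally, $r(X)\ge r_{h-1}$, which gives (5).

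Now group these uses by the triple $(e,X,i)$. By (2), a group of $\ell$ uses costs at most $w_i(e)+\ell\,w_i(e)/2^i$. By (5), the first terms add up to at most
$$\sum_{X\text{ crowded}}L\,|E(X)|\,\sigma\Gamma^2r(X)=O(L^{10})\cdot\Phi.$$

In the second terms, each use contributes at most $\sigma\Gamma$ times the rate of its registration. A registration is assigned to at most $4L+1$ uses: its own edge and the edges of two adjacent rail segments. By Lemma 11, the second terms add up to at most $(4L+1)\sigma\Gamma\cdot O(L^5)\,\Phi=O(L^{10})\cdot\Phi$. ∎

**Theorem 13.** On every undirected metric network with $m$ vertices and concave cost functions, and for at most $\bar n$ players with arbitrary terminals, the Ladder protocol is resource-aware and stable, and its PoA is $O(\log^{14}(m\bar n))$.

*Proof.* The first two properties are Lemma 4. In a PNE there are no penalties, so $\hat C(\mathbf S)$ is $C(\mathbf S)$ plus the tolls. Lemmas 10 and 12 bound this by $O(L^{11})\,\Phi+\theta\cdot\mathrm{OPT}$. By Lemma 8, this is $O(L^{14})\cdot\mathrm{OPT}$. ∎

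### 4.6 Weaker Equilibria and Overlay Networks

A *coarse correlated equilibrium* is a distribution over profiles in which no player can lower her expected share by switching to a fixed path. Mixed Nash equilibria are a special case.

**Corollary 14.** In the setting of Theorem 13, after adding arbitrarily small tie-breaking charges, the same bound holds for all coarse correlated equilibria.

*Proof.* Number the edges from $1$, and add $\delta2^{-j}$ to every share on the $j$-th edge. Distinct paths receive distinct additions, all below $\delta$. The original path prices take finitely many values. For small $\delta$, each player thus has a unique cheapest path given the earlier players, and it is also cheapest under the original prices.

The first player's share depends only on her own path. In a coarse correlated equilibrium she therefore uses her cheapest path with probability one. By induction, so does every later player. The distribution is thus concentrated on a PNE of the original protocol. The additions total at most $\bar n\delta$, which is at most $\mathrm{OPT}$ if $\delta\le\min_ec_e(1)/\bar n$. ∎

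Now let $G$ be any connected undirected graph, with concave costs as in Section 3 but no triangle inequality. Its *overlay* has one resource, a tunnel, for each pair of vertices. The cost of a tunnel is
$$\bar c_{uv}(\ell)=\min_{P}\sum_{e\in P}c_e(\ell),$$
where $P$ ranges over the $u$–$v$ paths of $G$. Players choose paths of tunnels, and each tunnel charges its own users.

**Corollary 15.** Let $G$ have $m$ vertices, and run the Ladder protocol on its overlay with at most $\bar n$ players. In every PNE, the payments cover the cost of carrying the traffic in $G$, and they are at most $O(\log^{14}(m\bar n))$ times the optimal cost in $G$.

*Proof.* A minimum of concave functions is concave, and shortest-path distances satisfy the triangle inequality. The overlay is therefore a metric network, and its optimum is at most that of $G$. Theorem 13 gives the upper bound. Route each tunnel along a minimizing path for its load. By subadditivity, the resulting cost in $G$ is at most the total cost of the tunnels, which the payments cover. ∎

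## 5 Directed Metric Networks

A *directed metric network* has an arc for every ordered pair of distinct vertices, and its costs satisfy the directed triangle inequality at every load. We show that Theorem 13 has no analogue for these networks.

**Theorem 16.** For every $n\ge2$ there is a directed metric network with constant costs, $O(n^2)$ vertices, and $4n^2$ potential players with a common sink, on which every resource-aware protocol has PoA at least $n/2$ with at most $n$ active players. This holds even with overcharging.

*Proof.* For $a,b\in\{1,\dots,2n\}$, create hubs $x_a$ and $y_b$, and a source $s_{ab}$ with one potential player. Add a sink $t$. The arcs from $s_{ab}$ to $x_a$ and to $y_b$ cost $1/n$. Every arc into $t$ costs $1$. All other arcs cost $n$, and we call them *expensive*.

The triangle inequality is clear for arcs of cost $1/n$ or $1$. It holds for expensive arcs because a two-arc path that avoids expensive arcs must end at $t$.

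For each player, fix a path that minimizes her share when she is the only active player. The optimum of that instance is $1$, so we are done if some player pays at least $n$. Otherwise, no fixed path has an expensive arc. The player at $s_{ab}$ then goes to $t$ directly, through $x_a$, or through $y_b$.

Each fixed path avoids the $x$-hubs or avoids the $y$-hubs. By symmetry, assume that at least half of them avoid the $x$-hubs. Then for some $a$, at least $n$ of the players at $s_{a1},\dots,s_{a,2n}$ avoid $x_a$. Activate $n$ of these players and put them on their fixed paths.

This profile is a PNE. A player who deviates to an expensive arc is its only user and pays at least $n$. None of her three paths without expensive arcs contains an arc used by another player. By resource-awareness, their prices are the same as when she is alone, so her fixed path remains cheapest.

The profile uses $n$ different arcs into $t$, so the payments total at least $n$. Routing all the active players through $x_a$ costs $2$. ∎

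## References

1. E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM J. Comput.*, 2008.
2. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
3. D. Chakrabarty, A. Ene, R. Krishnaswamy, D. Panigrahi. Online buy-at-bulk network design. *FOCS*, 2015. arXiv:1509.03212.
4. M. Charikar, A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. *STOC*, 2005.
5. C. Chekuri, M. Hajiaghayi, G. Kortsarz, M. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. Comput.*, 2010.
6. H.-L. Chen, T. Roughgarden, G. Valiant. Designing network protocols for good equilibria. *SIAM J. Comput.*, 2010.
7. G. Christodoulou, V. Gkatzelis, A. Sgouritsa. Resource-aware cost-sharing methods for scheduling games. *Operations Research*, 2024. Preliminary version in *EC*, 2017.
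8. G. Christodoulou, V. Gkatzelis, M. Latifian, A. Sgouritsa. Resource-aware protocols for network cost-sharing games. *EC*, 2020. arXiv:2007.03751.
9. G. Christodoulou, A. Sgouritsa. Designing networks with good equilibria under uncertainty. *SODA*, 2016. arXiv:1503.03392.
10. P. von Falkenhausen, T. Harks. Optimal cost sharing for resource selection games. *Math. Oper. Res.*, 2013.
11. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
12. I. Gholami, M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.
13. V. Gkatzelis, K. Kollias, A. Sgouritsa, X. Tan. Improved price of anarchy via predictions. *EC*, 2022. arXiv:2205.04252.
14. V. Gkatzelis, E. Pountourakis, A. Sgouritsa. Resource-aware cost-sharing mechanisms with priors. *EC*, 2021. arXiv:2106.01588.
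15. A. Gupta, M. Hajiaghayi, H. Räcke. Oblivious network design. *SODA*, 2006.
16. A. Gupta, R. Ravi, K. Talwar, S. W. Umboh. LAST but not least: online spanners for buy-at-bulk. *SODA*, 2017. arXiv:1611.00052.
17. L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.
18. A. Meyerson. Online algorithms for network design. *SPAA*, 2004.
19. H. Moulin. Incremental cost sharing: characterization by coalition strategy-proofness. *Social Choice and Welfare*, 1999.
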